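# The Cost of Resets and Sublinear Space in the Natural Option Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The *natural option critic* (Tiwari and Thomas 2019) estimates natural gradients for option policies and terminations in time and space linear in the number $d$ of parameters. It clears these estimates whenever an option terminates. We ask three questions about this design: **1)** how close to the natural gradient can any algorithm with such resets come, **2)** can that limit be attained, and **3)** can the linear space be reduced?

Suppose options last $\tau\le d$ steps on average and the Fisher information matrix has condition number $\kappa$. For independent states we determine the minimax error, constant included. Reaching error $\varepsilon$ takes $\Theta(d^k/\tau^{k-1})$ steps, where $k\approx\frac12\sqrt\kappa\ln(2/\varepsilon)$ is the worst-case iteration count of the conjugate gradient method. Without the resets, $O(d)$ steps suffice. For Markov states, improving on the *vanilla gradient* by any fixed margin takes $e^{\Omega(d/\tau)}$ steps. An algorithm that never resets but has only $M=o(d)$ bits of memory needs $\Omega(d^2/M)$ steps for such an improvement.

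## Introduction

Options are temporally extended actions (Sutton, Precup, and Singh 1999), and the option-critic architecture learns them by gradient ascent (Bacon, Harb, and Precup 2017). Tiwari and Thomas (2019) derived Fisher information matrices for option policies and terminations. They also showed that both natural gradients (Amari 1998) solve least squares problems. Their algorithm, INOC, fits these problems incrementally at linear cost.

INOC differs from the incremental natural actor critic (Bhatnagar et al. 2007) in a way that is specific to options: at each termination it resets its weights and traces. Each parameter update therefore uses the data of one option execution, which is typically far shorter than $d$. One might hope that many such updates add up to the natural gradient, at least for a well-designed update rule.

We determine when this is possible, allowing arbitrary computation within an execution. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
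$$\varrho=\frac{\kappa-1}{\kappa+1},\qquad \varepsilon_k=\frac1{T_k(1/\varrho)} .$$
The number $\varepsilon_1=\varrho$ is the worst-case error of the vanilla gradient. With independent states, the best worst-case error after $n$ steps is
$$\varepsilon_k+o(1)\qquad\text{whenever}\qquad d^k/\tau^{k-1}\ll n\ll d^{k+1}/\tau^{k}.$$
Thus the progress of one conjugate gradient iteration costs a *factor* of $d/\tau$ in samples. The lower bound extends to overlapping windows of data, and an algorithm with linear cost per step attains it. We also prove an exponential lower bound for Markov states, and we show that linear space is necessary for linear sample size.

## Preliminaries and Notation

### Natural Option Critic

Option $o$ has a policy $\pi_o(s,a,\theta)$ and a termination probability $\beta_o(s,\vartheta)$. After a termination, the next option is drawn from $\pi_{\mathcal O}$. Write $q_U(s,o,a)$, $q(s,o)$ and $v(s)$ for the discounted value functions, and $\langle\cdot\rangle$ for the stationary average over state-option pairs. From a stationary start, the gradients of the return are positive multiples of the following (Bacon, Harb, and Precup 2017):
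$$g_\theta=\Big\langle\sum_a\partial_\theta\pi_o(s,a)\,q_U(s,o,a)\Big\rangle,\qquad g_\vartheta=-\big\langle\partial_\vartheta\beta_o(s')\,(q(s',o)-v(s'))\big\rangle .$$
Here $o$ is the option active on arrival in $s'$. With $\beta'_o=1-\beta_o+\beta_o\pi_{\mathcal O}(s',o)$, the Fisher matrices of Tiwari and Thomas (2019, Theorems 1 and 2) are
$$G_\theta=\Big\langle\sum_a\pi_o\,\partial_\theta\ln\pi_o\,(\partial_\theta\ln\pi_o)^T\Big\rangle,\qquad G_\vartheta=-\big\langle\partial_\vartheta\ln\beta_o\,(\partial_\vartheta\ln\beta'_o)^T\big\rangle .$$

### Instances

A state is a pair $s=(\psi,y)\in\mathbb R^d\times[-1,1]$. An *instance* is a stationary finite Markov chain $S_t=(\psi_t,y_t)$ with $\mathbb E[y_{t+1}\mid S_t]=0$.

There are two actions $a=\pm1$. They do not affect transitions, and the reward is $ay$. There are two options $o=\pm1$, and $\pi_{\mathcal O}$ is uniform. With $\sigma$ the sigmoid and $\tau\ge2$, let
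$$\pi_o(s,a,\theta)=\sigma\big(a(o\ln3+\theta^T\psi)\big),\qquad \beta_o(s,\vartheta)=\sigma\big(o\,\vartheta^T\psi-\ln(\tau-1)\big).$$
We work at $\theta=\vartheta=0$, where options terminate with probability $\beta=1/\tau$. Put
$$\bar\beta=1-\beta,\qquad G=\mathbb E[\psi\psi^T],\qquad g=\mathbb E[\psi y],\qquad w=G^{-1}g .$$

**Lemma 1.** *In every instance, $q_U=ay$, $q=oy/2$ and $v=0$. Both $G_\theta$ and $G_\vartheta$ are positive multiples of $G$, and*
$$G_\theta^{-1}g_\theta=2w,\qquad G_\vartheta^{-1}g_\vartheta=-\frac{2-\beta}{2\bar\beta}\,w .$$

The proof is in the appendix. By this lemma, a result about $w$ applies to both natural gradients, with a change of sign for terminations. The value functions are the same in all instances, so we give them to the algorithm exactly.

For $\kappa>1$, let $\mathcal C(d,\kappa)$ be the class of instances with independent states such that
$$(1-\varrho)I\preceq G\preceq(1+\varrho)I,\qquad \|\psi\|^2\le2d,\qquad \|w\|_G\ge\frac1{\kappa+1}.$$
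Here $\langle u,u'\rangle_G=u^TGu'$. The last condition keeps the signal-to-noise ratio bounded below.

### Update Rules

We hold the parameters fixed and let $\Delta$ be the sum of the increments that a rule proposes on $S_1,\dots,S_n$. This is the usual idealization of a small learning rate. The *error* of the rule is
$$\operatorname{err}(\Delta)=\inf_{c\ge0}\frac{\big(\mathbb E\|w-c\Delta\|_G^2\big)^{1/2}}{\|w\|_G}.$$
The rule is thus granted the best learning rate for each instance.

The natural gradient maximizes the penalized gain $g^Tu-\frac12\|u\|_G^2$, and $1-\operatorname{err}^2$ is the fraction of this maximum that the rule obtains in expectation. The vanilla gradient has $\operatorname{err}(g)\le\varepsilon_1$, because $w-g=(I-G)w$.

Let $\omega$ collect the options, terminations, actions and any private randomness. It is independent of the states and has the same law in all instances. The maps below are arbitrary measurable functions that do not depend on the instance.

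- A **window rule** has $\Delta=\sum_{W\in\mathcal W}U_W(S_W,\omega)$. Here $\mathcal W$ is a family of subsets of $\{1,\dots,n\}$ determined by $\omega$, and $S_W=(S_t)_{t\in W}$.
- A **resetting rule** is a window rule whose windows are the option executions. Each window includes the state in which its option terminates.
- An **$M$-bit rule** has a memory $m_t=f_t(m_{t-1},S_t,\omega)\in\{0,1\}^M$, with $m_0$ fixed, and $\Delta=\sum_tU_t(m_{t-1},S_t,\omega)$. The accumulated update is not charged to the memory.

INOC with exact value functions is a resetting rule, by line 18 of Algorithm 1 of Tiwari and Thomas (2019). It remains one under any change to its traces, its normalization or its advantage estimates within an execution.

### Earlier Bounds

The closest work concerns averages of local estimates. Shamir, Srebro, and Zhang (2014) give a lower bound for averaging local empirical risk minimizers. Bartan and Pilanci (2022) give lower bounds for averaged Gaussian sketches. Dereziński and Mahoney (2019) remove inversion bias with determinantal weights, and their finite-sample guarantee needs at least order $d^2$ samples per machine. We treat arbitrary local maps and overlapping windows much shorter than $d$, and we obtain the exact error.

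Sharan, Sidford, and Valiant (2019) prove memory-sample tradeoffs for high-accuracy regression. In their model the answer is held in memory, so the question of sublinear working space does not arise. Recent work also studies cheap natural gradient approximations (Huo et al. 2026; Sun 2026) and the sample cost of a natural gradient step (Bhattacharjee, Campbell, and Shome 2026). We know of no earlier lower bound for the three classes of rules above.

Several of our tools are borrowed:

- The values $\varepsilon_k$ and the extremal spectrum come from the theory of conjugate gradients and matrix-vector oracles (Greenbaum 1979; Nemirovsky 1992).
- Chebyshev moment matching is a standard statistical device (Wu and Yang 2019).
- Products of independent samples estimate matrix polynomials in Agarwal, Bullins, and Hazan (2017) and Kong and Valiant (2018).
- The space bound uses communication rectangles (Kushilevitz and Nisan 1997) and a division of time in the style of Alon and Maass (1988).

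## Lower Bounds For Critics That Reset

### Independent States

We arrange the coordinates in rings of $2k$. Around each ring, the visitation frequencies follow a cosine with a hidden phase. A component of $w$ of relative length $\varepsilon_k$ depends on one hidden sign per ring, and this sign is independent of any $k$ visits to the ring. A window can therefore recover the sign only if it visits the ring at least $k+1$ times.

**Theorem 1 (Window Lower Bound).** *Let $\kappa>1$ and $1\le k\le d/2$, and fix a window rule. Mark each time step with probability $2k/d$, independently of the other steps and of $\omega$. Let $p$ be the probability that some window contains more than $k$ marks. Then some instance in $\mathcal C(d,\kappa)$ has*
$$\operatorname{err}(\Delta)^2\ge(1-p)\,\varepsilon_k^2 .$$
*For a resetting rule, $p\le n\tau^k(2k/d)^{k+1}$. If every window lies within $m$ consecutive steps, then $p\le n\binom{m-1}{k}(2k/d)^{k+1}$.*

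*Proof.* Given in the appendix. ∎

For $k=1$, this says that a resetting rule needs $\Omega(d^2/\tau)$ steps to improve on the vanilla gradient by a fixed margin.

### Markov States

In an MDP, the states that determine the Fisher matrix can lie far from the states that determine the gradient. A single option execution then almost never sees both.

**Theorem 2 (Exponential Cost Of Resets).** *Let $\kappa>1$ and let $d$ be even. For every resetting rule, some instance satisfying all conditions of $\mathcal C(d,\kappa)$ except independence has*
$$\operatorname{err}(\Delta)^2\ge\big(1-n\,e^{-(d/2-1)/\tau}\big)\,\varepsilon_1^2 .$$

*Proof.* Given in the appendix. ∎

## Lower Bound On Space

Now suppose that the rule never resets but keeps only a compressed summary of the past. It may still write increments to all $d$ coordinates and cancel them later, so counting output bits gives no lower bound.

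**Theorem 3 (Linear Space Is Necessary).** *Fix $\kappa>1$, let $d\to\infty$ through even values, and let $M\ge1$. In each case below, every $M$-bit rule has $\operatorname{err}(\Delta)\ge\varepsilon_1-o(1)$ on some instance.*

*(a) $M=o(d)$ and $n=O(d)$. The instance belongs to $\mathcal C(d,\kappa)$.*

*(b) $(n+d)M=o(d^2)$. The instance is one of those used for Theorem 2.*

*On the instances in (b) the tradeoff is tight: for $M\le d$, some $M$-bit rule produces $\Delta=w$ in $O(d^2/M)$ steps.*

*Proof.* Given in the appendix. ∎

## Incremental Chebyshev Option Critic Algorithm

To attain Theorem 1 we keep $k$ traces. Each trace feeds the next, and the increments of trace $j$ estimate $G^{j-1}g$. Define $c_1,\dots,c_k$ by
$$R(\lambda)=1-\sum_{j=1}^kc_j\lambda^j=\frac{T_k((1-\lambda)/\varrho)}{T_k(1/\varrho)} .$$

**Algorithm 1.** Start with $\Delta=0$ and $z_0^1=\dots=z_0^k=0$. For $t=1,\dots,n$:

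1. Set $u_t^1=\psi_ty_t$, and set $u_t^{j+1}=\psi_t(\psi_t^Tz_{t-1}^j)/(\tau-1)$ for $1\le j<k$.
2. Add $\frac1n\sum_jc_ju_t^j$ to $\Delta$.
3. Let $C_t=0$ if the option terminates on arrival in $S_{t+1}$, and $C_t=1$ otherwise.
4. Set $z_t^j=C_t(z_{t-1}^j+u_t^j)$ for every $j$.

This is a resetting rule with $O(kd)$ time and space per step.

**Theorem 4 (Matching Upper Bound).** *Let $2\le\tau\le d$ and $n\ge\tau$. On every instance in $\mathcal C(d,\kappa)$, Algorithm 1 has*
$$\operatorname{err}(\Delta)\le\varepsilon_k+(\kappa+1)\,37^k\sqrt{\frac{d^k}{\tau^{k-1}n}} .$$

*Proof.* Given in the appendix. ∎

**Corollary (Minimax Error).** *Fix $\kappa>1$ and $k\ge1$, and let $d\ge2k$ and $2\le\tau\le d$. Let $E(n)$ be the infimum over resetting rules of the worst-case error on $\mathcal C(d,\kappa)$.*

*(i) If $n\tau^{k-1}/d^k\to\infty$ and $n\tau^k/d^{k+1}\to0$, then $E(n)\to\varepsilon_k$.*

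*(ii) If $k\ge2$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, the least $n$ with $E(n)\le\varepsilon$ is $\Theta(d^k/\tau^{k-1})$. The constants depend only on $\kappa$ and $\varepsilon$.*

*Proof.* Combine Theorems 1 and 4. For the lower bound in (ii), apply Theorem 1 with $k-1$. ∎

The proof of Theorem 4 uses only that the $C_t$ are coin flips independent of each other and of the states. If the algorithm ignores terminations and flips its own coins, with $\tau$ replaced by $d$, it reaches any fixed error in $O(d)$ steps.

## Examples

For $\kappa=9$ we have $\varepsilon_k=2/(2^k+2^{-k})$. The corollary gives the following limits.

| Number of steps | Minimax error | Fraction of natural gradient gain |
|---|---|---|
| $d\ll n\ll d^2/\tau$ | $4/5$, as for the vanilla gradient | $0.36$ |
| $d^2/\tau\ll n\ll d^3/\tau^2$ | $8/17$ | $0.78$ |
| $d^3/\tau^2\ll n\ll d^4/\tau^3$ | $16/65$ | $0.94$ |

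For $\kappa=100$ we have $\varepsilon_{15}<0.1<\varepsilon_{14}$. Ten percent error then takes $\Theta(d^{15}/\tau^{14})$ steps with resets at terminations, and $O(d)$ steps without them.

## Discussion

In the worst case, following the natural gradient from $O(d)$ samples requires a memory that holds $\Omega(d)$ bits and lasts $\Omega(d)$ steps. The linear space of the natural option critic is therefore optimal up to word length. Its reset is costly whenever options are much shorter than $d$, and no better estimator within an execution removes that cost.

Our results concern the update direction at a fixed policy. They do not bound the return after training, and they do not conflict with the empirical gains reported for INOC. The matching upper bound assumes independent states, and part (ii) of the corollary excludes the threshold values $\varepsilon=\varepsilon_k$. For independent states, Theorem 3 covers $n=O(d)$, and the full tradeoff between $n$ and $M$ remains open.

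## Appendix

### Proof Of Lemma 1

At $\theta=\vartheta=0$ the actions are independent of the states, and all future labels $y$ have conditional mean zero. Hence $q_U=ay$. Option $o$ plays $a=o$ with probability $3/4$, so $q=oy/2$ and $v=0$.

Since $\partial_\theta\pi_o=\frac3{16}a\psi$, we get $G_\theta=\frac3{16}G$ and $g_\theta=\frac38g$.

Since $\partial_\vartheta\beta_o=\beta\bar\beta\,o\psi$ and $\beta_o'=1-\beta_o/2$, we get $G_\vartheta=\frac{\beta\bar\beta^2}{2-\beta}G$ and $g_\vartheta=-\frac{\beta\bar\beta}2g$. ∎

### The Ring Construction

Let $B=\lfloor d/(2k)\rfloor$. Index $2kB$ of the coordinates by $(b,j)$, where $b\in\{1,\dots,B\}$ is a *ring* and $j\in\mathbb Z_{2k}$. The hidden parameter $x$ assigns to each ring a phase $\phi_b\in\mathbb Z_{2k}$ and a sign $\xi_b=\pm1$. For a constant $\iota>0$, put
$$\lambda_{(b,j)}=1-\varrho\cos\frac{\pi(j+\phi_b)}k,\qquad h_{(b,j)}=\iota\,\xi_b(-1)^j,\qquad \chi_b=\xi_b(-1)^{\phi_b}.$$
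On any remaining coordinates put $\lambda_i=1$ and $h_i=0$. All our hard instances satisfy
$$G=\operatorname{diag}(\lambda),\qquad g=h/\sqrt d. \tag{1}$$

Define $r$ by $r_{(b,j)}=(-1)^{j+\phi_b}w_{(b,j)}$, with zeros elsewhere. Also define
$$Y_b=\sum_j\Delta_{(b,j)},\qquad H=\sum_j\frac1{\lambda_{(b,j)}} .$$
The number $H$ depends on neither $b$ nor $x$. Since $\lambda$ averages to $1$ on a ring, $H\ge2k$.

We write $\mathbb E_x$ for expectation in instance $x$. We will use the identity
$$\sum_{j\in\mathbb Z_{2k}}(-1)^jP(\pi j/k)=0\quad\text{for every trigonometric polynomial $P$ of degree below $k$}, \tag{2}$$
which follows by summing geometric series.

**Lemma 2.** *Under (1), each ring contributes $\iota^2H/d$ to $\|w\|_G^2$ and to $\|r\|_G^2$. It contributes $\varepsilon_k\iota^2H/d$ to $\langle w,r\rangle_G$, and $\iota\chi_bY_b/\sqrt d$ to $\langle\Delta,r\rangle_G$. Moreover, $\|Y\|^2\le H\|\Delta\|_G^2$.*

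*Proof.* On ring $b$ we have $\lambda_iw_i^2=\iota^2/(d\lambda_i)$ and $(Gr)_i=\iota\chi_b/\sqrt d$. This gives the claims about the norms and about $\langle\Delta,r\rangle_G$. The bound on $Y$ is Cauchy–Schwarz on each ring.

Put $t_j=\cos(\pi j/k)$, so that $T_k(t_j)=(-1)^j$. The quotient $(T_k(1/\varrho)-T_k(t))/(1-\varrho t)$ is a polynomial in $t$ of degree $k-1$. By (2),
$$T_k(1/\varrho)\sum_j\frac{(-1)^j}{1-\varrho t_j}=\sum_j\frac1{1-\varrho t_j}=H .$$
This gives the claim about $\langle w,r\rangle_G$. ∎

If $\Delta$ has infinite second moment in some instance, its error there is $1$. In the lower bounds we may therefore assume finite second moments.

**Lemma 3.** *Assume (1). Let $Z_1,\dots,Z_B$ be random variables with $\mathbb E_xZ_b=\mathbb E_xZ_b^2=\mu$ for all $x$ and $b$. Suppose that $\mathbb E[\chi_bZ_bY_b]=0$ for every $b$ when $x$ is uniform. Then $\operatorname{err}(\Delta)^2\ge\mu\,\varepsilon_k^2$ for some $x$.*

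*Proof.* Let $\tilde r$ equal $Z_br$ on ring $b$, and zero elsewhere. By Lemma 2, the average over $x$ of $\mathbb E_x\langle\Delta,\tilde r\rangle_G$ is zero. Choose an $x$ for which it is nonpositive. For every $c\ge0$,
$$\mu\,\varepsilon_k\|w\|_G^2=\mathbb E_x\langle w,\tilde r\rangle_G\le\mathbb E_x\langle w-c\Delta,\tilde r\rangle_G\le\big(\mathbb E_x\|w-c\Delta\|_G^2\big)^{1/2}\sqrt\mu\,\|w\|_G .$$
The claim follows. ∎

### Proof Of The Window Lower Bound

**The instances.** Take $\iota=1-\varrho=2/(\kappa+1)$. At each step, independently draw a coordinate $i$ and a sign $\alpha$ with probability $(\lambda_i+\alpha h_i)/(2d)$. Draw a further uniform sign $\zeta$, and set $(\psi,y)=\zeta(\sqrt d\,e_i,\alpha)$.

These probabilities are nonnegative and sum to one. We have $\mathbb Ey=0$, and (1) holds. Also $\|w\|_G^2=\iota^2BH/d\ge\iota^2/2$. Thus every instance lies in $\mathcal C(d,\kappa)$.

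**Few visits reveal nothing about $\chi_b$.** Let $\mathbf s$ be a value of $S_W$ with at most $k$ visits to ring $b$. We claim that
$$\sum_x\chi_b\,{\Pr}_x(S_W=\mathbf s)=0. \tag{3}$$
As a function of $(\phi_b,\xi_b)$, the probability is proportional to a product of at most $k$ factors of the form
$$\Big(1-\varrho\cos\frac{\pi(j+\phi_b)}k\Big)\pm\iota\xi_b .$$
Expand the product and multiply by $\chi_b=\xi_b(-1)^{\phi_b}$. The term with no factor $\iota\xi_b$ vanishes on summing over $\xi_b$. Every other term has at most $k-1$ cosine factors, so by (2) it vanishes on summing over $\phi_b$. This proves (3).

**Windows with many visits.** Fix $\omega$. Let $\mathbf b=(b_1,\dots,b_n)$ list the rings visited, with $0$ for the remaining coordinates. Its entries are independent, and each ring has probability $2k/d$. In particular, the law of $\mathbf b$ does not depend on $x$.

Let $\mathcal F_b$ be the span of the indicators $\mathbf 1[\mathbf b_W=\mathbf c]$, where $W\in\mathcal W$ and $\mathbf c$ has more than $k$ entries equal to $b$. Let $F_b$ be the orthogonal projection of the constant $1$ onto $\mathcal F_b$ in $L^2$. Then $\mathbb EF_b=\mathbb EF_b^2$. Call this number $f$; by symmetry it is the same for all rings.

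Every function in $\mathcal F_b$ vanishes unless some window visits ring $b$ more than $k$ times. If $p(\omega)$ is the probability of that event, Cauchy–Schwarz gives $f\le\sqrt{f\,p(\omega)}$. So $Z_b=1-F_b$ satisfies
$$\mathbb EZ_b=\mathbb EZ_b^2=1-f\ge1-p(\omega).$$

Now let $\mathbf s$ be any value of $S_W$, with ring sequence $\mathbf c$. The entries of $\mathbf b$ outside $W$ are independent of $(x,S_W)$. For uniform $x$ this gives
$$\mathbb E\big[\chi_bZ_b\mathbf 1[S_W=\mathbf s]\big]=\mathbb E[Z_b\mid\mathbf b_W=\mathbf c]\cdot\mathbb E\big[\chi_b\mathbf 1[S_W=\mathbf s]\big].$$
If $\mathbf c$ contains $b$ more than $k$ times, the first factor is zero because $Z_b\perp\mathcal F_b$. Otherwise the second factor is zero by (3).

Since $Y_b$ is a linear combination of the indicators $\mathbf 1[S_W=\mathbf s]$, we obtain $\mathbb E[\chi_bZ_bY_b]=0$. Average over $\omega$ and apply Lemma 3, with $\mu\ge1-p$.

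**Bounds on $p$.** Times $t_0<\dots<t_k$ lie in one execution only if no termination occurs strictly between $t_0$ and $t_k$. This has probability $\bar\beta^{\,t_k-t_0-1}$. Summing over $t_0$ and the $k$ gaps,
$$p\le\frac n{\bar\beta}\Big(\sum_{l\ge1}\bar\beta^{\,l}\Big)^k\Big(\frac{2k}d\Big)^{k+1}\le n\tau^k\Big(\frac{2k}d\Big)^{k+1}.$$
For windows within $m$ consecutive steps, there are at most $n\binom{m-1}k$ choices of the times. ∎

### Proof Of The Exponential Cost Of Resets

**The instances.** Take $k=1$ and $B=d/2$. A *clock* $I_t\in\{1,\dots,d\}$ generates the state as follows.

- If $I_t=b\le B$, the state is $\big(\sqrt{2\varrho d}\;e_{(b,\phi_b+1)},\,0\big)$.
- If $I_t=B+b$, draw $j\in\mathbb Z_2$ and a sign $\zeta$, uniformly and independently. The state is $\zeta\big(\sqrt{2(1-\varrho)d}\;e_{(b,j)},\,(-1)^j\xi_b\big)$.

The first kind of state depends on $x$ only through $\phi_b$, and the second only through $\xi_b$. The state determines the clock value.

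In a *cyclic instance*, the clock starts uniformly and advances by one modulo $d$. In an *independent instance*, it is drawn uniformly at every step. In both cases the states form a stationary Markov chain with $\mathbb E[y_{t+1}\mid S_t]=0$.

The second kind of state contributes $(1-\varrho)I$ to $G$. The first kind adds $2\varrho$ at each coordinate $(b,\phi_b+1)$. Hence (1) holds with $\iota=\sqrt{(1-\varrho)/2}=(\kappa+1)^{-1/2}$. Also $\|\psi\|^2\le2d$ and $\|w\|_G\ge\iota$, as required.

**The bound.** Use the cyclic instances. Let $Z$ indicate that no window contains two times $B$ or more apart. It is a function of $\omega$, and
$$\mathbb EZ\ge1-n\bar\beta^{\,B-1}\ge1-ne^{-(B-1)/\tau}.$$
Fix $\omega$ with $Z=1$, and fix the clock path and the draws $j,\zeta$. The clock values $b$ and $B+b$ always occur at least $B$ steps apart. So each $U_W$ either does not depend on $\phi_b$ or does not depend on $\xi_b$. In either case $\chi_bU_W$ averages to zero over $x$. Apply Lemma 3 with $Z_b=Z$. ∎

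### Proof That Linear Space Is Necessary

We use the clock instances above. Fix $\omega$, the clock path and the draws $j,\zeta$, all of which are independent of $x$. Divide time into $K$ intervals. Call a set $J$ of rings *separated* if no interval contains both a clock value in $J$ and a clock value in $B+J$.

**Lemma 4.** *Let $J$ be separated and let $\ell\ge0$. With probability at least $1-5e^{-\ell}$ over uniform $x$,*
$$|\langle Y_J,\chi_J\rangle|\le3\sqrt{2KM+4\ell}\;\|Y_J\| .$$

*Proof.* Condition on $x$ outside $J$, and write $\phi,\xi$ for the phases and signs in $J$. Within each interval, the states are a function of $\phi$ alone or of $\xi$ alone.

Call the memory contents at the ends of the intervals the *transcript*. There are at most $2^{KM}$ transcripts. Given a transcript, run each interval from its listed initial memory. This has two consequences:

- The inputs that produce the transcript form a product set $\Phi\times\Xi$.
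- On that set $Y_J=A(\phi)+A'(\xi)$, for functions $A,A'$ that are defined on all inputs.

Let $L=\lfloor e^\ell\rfloor$. For every transcript that can occur, draw $\phi^1,\dots,\phi^L$ uniformly from its set $\Phi$, independently of each other and of $(\phi,\xi)$. Put
$$V_l=A(\phi^l)+A'(\xi),\qquad V_l'=A(\phi)-A(\phi^l).$$
The vector $\chi_J$ is uniform given $\xi$, and also uniform given $\phi$. So for each fixed transcript and each $l$, it is independent of $V_l$, and it is independent of $V_l'$.

Set $\eta=\sqrt{2KM+4\ell}$. By Hoeffding's inequality, each such vector $V$ violates $|\langle V,\chi_J\rangle|\le\eta\|V\|$ with probability at most $2e^{-\eta^2/2}$. A union bound over transcripts, indices $l$ and the two vectors shows that some violation occurs with probability at most $4L\,2^{KM}e^{-KM-2\ell}\le4e^{-\ell}$.

Now consider the realized transcript. Given this transcript and $\xi$, the vectors $\phi,\phi^1,\dots,\phi^L$ are independent and uniform on $\Phi$. By symmetry, $\|Y_J\|$ is strictly smaller than every $\|V_l\|$ with probability at most $1/(L+1)\le e^{-\ell}$.

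Outside these two events, some $l$ has $\|V_l\|\le\|Y_J\|$. Since $Y_J=V_l+V_l'$, we also have $\|V_l'\|\le2\|Y_J\|$. Hence $|\langle Y_J,\chi_J\rangle|\le3\eta\|Y_J\|$. ∎

We next show, in both cases of the theorem, that there is a deterministic $\delta=o(1)$ such that
$$|\langle Y,\chi\rangle|\le\delta\sqrt B\,\|Y\|\quad\text{with probability }1-o(1). \tag{4}$$
The probability is over uniform $x$ and all other randomness.

**Case (b).** Use the cyclic instances, and cut time whenever the clock moves from one half of its range to the other. The set of all rings is separated, and $K\le2n/d+2$, so $KM=o(d)$. Lemma 4 with $\ell=\ln d$ gives (4).

**Case (a).** Use the independent instances. Let $K\to\infty$ so slowly that $2^KKM=o(d)$, and take intervals of length at most $\lceil n/K\rceil$.

Call ring $b$ *exceptional* if some interval contains both $b$ and $B+b$. This has probability at most $K\lceil n/K\rceil^2/d^2=o(1)$. By Markov's inequality, with probability $1-o(1)$ there are $o(B)$ exceptional rings. By Cauchy–Schwarz, they contribute $o(\sqrt B)\|Y\|$ to $\langle Y,\chi\rangle$.

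Group the other rings $b$ by the set of intervals in which clock value $b$ occurs. There are at most $2^K$ groups. Each group $J$ is separated: an interval in its set contains no value in $B+J$, and any other interval contains no value in $J$.

Apply Lemma 4 to every group with $\ell=K$. The total failure probability is at most $5(2/e)^K=o(1)$. By Cauchy–Schwarz, the groups together contribute at most
$$3\sqrt{2^K(2KM+4K)}\,\|Y\|=o(\sqrt B)\|Y\| .$$
This proves (4).

**From (4) to the error.** By averaging, (4) holds with probability $1-o(1)$ for some fixed $x$. On that event, Lemma 2 gives $|\langle\Delta,r\rangle_G|\le\delta\|\Delta\|_G\|w\|_G$. Let $\hat w$ be the $G$-orthogonal projection of $w$ onto the span of $\Delta$, so that $\|\hat w\|_G\le\|w\|_G$. For every real $c$,
$$\|w-c\Delta\|_G\ge\|w-\hat w\|_G\ge\frac{\langle w-\hat w,r\rangle_G}{\|r\|_G}\ge(\varepsilon_1-\delta)\|w\|_G .$$
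Hence $\operatorname{err}(\Delta)\ge\varepsilon_1-o(1)$.

**Tightness.** On a cyclic instance, the time and the current clock value determine the number of completed laps. In each full lap, store $\phi_b$ for up to $M$ new rings. At clock value $B+b$, read $\xi_b$ from the state and output the two coordinates of $w$ on ring $b$. This takes at most $\lceil B/M\rceil+1$ laps of $d$ steps. ∎

### Proof Of The Matching Upper Bound

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and put
$$D=2d,\qquad \nu=\sqrt{D/\tau}\ge1,\qquad \Lambda_j=(12\nu)^{j-1}.$$
We have $\|G\|\le2$ and $\|g\|\le\sqrt2$. For fixed $z$, we also have $\mathbb E\|\psi\psi^Tz\|^2\le D\,z^TGz\le2D\|z\|^2$.

Let $\bar u_t^j$ be the mean of $u_t^j$ given the earlier states and all the coins $C_s$. Thus $\bar u_t^1=g$ and $\bar u_t^{j+1}=Gz_{t-1}^j/(\tau-1)$.

**Size of the traces.** We prove by induction on $j$ that, for all $t$,
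$$\|u_t^j\|_2\le\sqrt D\,\Lambda_j,\qquad\|\bar u_t^j\|_2\le\sqrt2\,\Lambda_j,\qquad\|z_t^j\|_2\le4\tau\nu\Lambda_j. \tag{5}$$
The first two bounds hold for $j=1$. Assume them for $j$, and write $z_t^j=\sum_{s\le t}C_s\cdots C_t\,u_s^j$. The product $C_s\cdots C_t$ is independent of $(u_s^j,\bar u_s^j)$ and has second moment $\bar\beta^{\,t-s+1}$.

Split $u_s^j$ into $u_s^j-\bar u_s^j$ and $\bar u_s^j$. Given the coins, the first parts are martingale differences and hence orthogonal. Using the triangle inequality for the second parts,
$$\|z_t^j\|_2\le\Big(\sum_{l\ge1}\bar\beta^{\,l}\Big)^{1/2}\sqrt D\,\Lambda_j+\sum_{l\ge1}\bar\beta^{\,l/2}\sqrt2\,\Lambda_j\le(\tau\nu+2\sqrt2\,\tau)\Lambda_j\le4\tau\nu\Lambda_j .$$
Since $\tau\ge2$, this gives $\|z_t^j/(\tau-1)\|_2\le8\nu\Lambda_j$. As $8\sqrt2<12$, the first two bounds follow for $j+1$.

**The sums.** Put $\Sigma_j=\sum_{t\le n}u_t^j$ and $\delta_j=\|\Sigma_j-nG^{j-1}g\|_2$. Summing the recursion for $z^j_t$ over $t$ gives
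$$\frac1{\tau-1}\sum_{t\le n}z_{t-1}^j=\Sigma_j+\frac{N_j-z_n^j}{\bar\beta},\qquad\text{where}\quad N_j=\sum_{t\le n}(C_t-\bar\beta)(z_{t-1}^j+u_t^j).$$
The terms of $N_j$ are martingale differences, so $\|N_j\|_2^2=\beta\sum_t\|z_t^j\|_2^2$. By (5) and $n\ge\tau$, both $\|N_j\|_2$ and $\|z_n^j\|_2$ are at most $4\sqrt{nD}\,\Lambda_j$. Multiplying the identity by $G$, we get
$$\Sigma_{j+1}=G\Sigma_j+\frac{G(N_j-z_n^j)}{\bar\beta}+\sum_{t\le n}\big(u_t^{j+1}-\bar u_t^{j+1}\big).$$
The terms of the last sum are orthogonal, and $\bar\beta\ge1/2$. Therefore
$$\delta_{j+1}\le2\delta_j+\sqrt{nD}\,(32\Lambda_j+\Lambda_{j+1}).$$
We have $\delta_1\le\sqrt{nD}$ and $\Lambda_{j+1}\ge12\Lambda_j$. Induction gives $\delta_j\le5\sqrt{nD}\,\Lambda_j$.

**The coefficients.** All roots of $R$ are positive, so its coefficients alternate in sign. Also $t^k\le T_k(t)\le(2t)^k$ for $t\ge1$. Hence
$$\sum_j|c_j|(12\nu)^j\le R(-12\nu)\le\big(2(1+12\nu)\big)^k\le(26\nu)^k .$$

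**The error.** Let $w_k=\sum_jc_jG^{j-1}g$. Since $\Delta=\frac1n\sum_jc_j\Sigma_j$,
$$\big(\mathbb E\|\Delta-w_k\|_G^2\big)^{1/2}\le\frac{\sqrt2}n\sum_j|c_j|\delta_j\le\frac{5\sqrt2}{12}\sqrt{\frac\tau n}\,(26\nu)^k\le37^k\sqrt{\frac{d^k}{\tau^{k-1}n}} .$$
Finally, $w-w_k=R(G)w$, and $|R|\le\varepsilon_k$ on $[1-\varrho,1+\varrho]$. So $\|w-w_k\|_G\le\varepsilon_k\|w\|_G$. Taking $c=1$ and using $\|w\|_G\ge1/(\kappa+1)$ proves the theorem. ∎
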